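# On the Least Possible Instability of a Clustering Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Shamir and Tishby showed that a clustering algorithm satisfying a central limit condition and some regularity conditions has instability of order $m^{-1/2}$ on samples of size $m$, with an explicit constant. They asked how far the central limit condition is from being necessary. In particular, their theorem does not exclude an algorithm that finds the same clusters almost as accurately and is far more stable.

We determine how much accuracy such an algorithm must give up. Consider a regular parametric family with a smooth target clustering, and an arbitrary algorithm with error $O_P(a_m/\sqrt m)$, where $a_m$ is nondecreasing and $a_m/\sqrt m$ decreases to zero. If $\sum 1/(ma_m)$ diverges, then for almost every distribution the Shamir–Tishby constant of an efficient estimator is a lower bound on the rescaled stability estimate, along infinitely many sample sizes. If the series converges, and the clusters depend on their parameters in a Lipschitz way, then rounding any $\sqrt m$-consistent estimator achieves this error and makes the estimate exactly zero with probability tending to one, for almost every distribution. For the expected instability the threshold is different, and is given by $\sum\sqrt{\log a_m}/(ma_m)$. Both series tests extend to nonparametric sets of densities, for nondegenerate solutions of smooth Bregman clustering.

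## 1 Introduction

Stability methods choose a clustering model by running an algorithm on several samples and measuring how much its outputs disagree; see [16] for a survey. The disagreement usually tends to zero as the sample size $m$ grows, whether or not the model is appropriate [2]. Whatever information it carries for large $m$ therefore lies in the speed of this convergence.

Shamir and Tishby computed this speed for an example [12], then for $k$-means [13], and then for general frameworks satisfying a central limit condition [14]. They found that the stability estimate, multiplied by $\sqrt m$, approaches an explicit integral over the cluster boundaries. Ben-David and von Luxburg [1] also related instability to the mass near these boundaries. The conclusion of [14] asks how far the central limit condition is from being necessary to keep the estimate from breaking down. A related question is whether the integral is a feature of the algorithms analyzed there, or a limit that no algorithm for the same task can beat.

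In this paper we show that it is such a limit, exactly up to a logarithmic loss of accuracy. Under the smoothness conditions of Section 3, no algorithm with error $O_P(\log m/\sqrt m)$ stays below the constant of an efficient estimator, by a fixed margin and for all large $m$, on a set of distributions of positive measure. The algorithm may be randomized, may output clusters of any shape, and need not have a limit distribution. In the other direction, an error of $O_P(\log^{1+\epsilon}m/\sqrt m)$ is enough to make the estimate vanish at almost every distribution. We locate the transition by two series tests, one for the estimate and one for its expectation.

Two lines of earlier work are close to ours. The first is the theory of superefficiency. Le Cam [9] showed that an efficient estimator can be beaten in risk only on a null set. For estimators with a limit law at rate $\sqrt m$, the almost everywhere convolution theorem [15, Ch. 8] suggests a bound like ours. But instability, unlike risk, does not charge for bias, and we show that the analogue of Le Cam's theorem is false beyond the logarithmic threshold.

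The second is replicability. Impagliazzo et al. [8] round to a randomly shifted grid, and obtain a lower bound from the fact that the acceptance probability of a test cannot change quickly. We use both ideas. Later work treats clustering [6], isoperimetry in high dimensions [7], and algorithms without shared randomness [4]. Those lower bounds concern the worst case, and the hard distribution may change with $m$. Here, as in [14], the distribution is fixed while $m$ grows, and the exact constant matters. To our knowledge the two series tests are new.

Complete proofs are in the supplement that follows the references.

## 2 Problem Setting and Notation

Let $\mathcal X\subseteq\mathbb R^n$ be open. A *clustering* is a measurable map $c:\mathcal X\to\{1,\dots,k\}$. Following [14], the distance between two clusterings under a distribution $\mathcal D$ is
$$d_{\mathcal D}(c,c')=\Pr_{x\sim\mathcal D}\big(c(x)\ne c'(x)\big).$$
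An *algorithm* $\mathtt A$ maps samples to clusterings. It may use randomness, drawn afresh in each run. We require only that $\mathtt A(S)(x)$ be jointly measurable in the sample, the randomness and $x$.

The stability estimator of [14] draws $q$ pairs of samples $(S_l^1,S_l^2)$ and a test sample $S^3$, all independent and of size $m$. It returns
$$\hat\eta_{m,q}=\frac1{qm}\sum_{l=1}^q\sum_{x\in S^3}\mathbf 1\big(\mathtt A(S_l^1)(x)\neq \mathtt A(S_l^2)(x)\big).$$
Its mean is the *expected instability* $\eta_m=\mathbb E\,d_{\mathcal D}(\mathtt A(S_1^1),\mathtt A(S_1^2))$.

A clustering framework consists of association functions $f_{\theta,1},\dots,f_{\theta,k}$ on $\mathcal X$, where $\theta$ ranges over an open subset $\Theta$ of a Euclidean space. The clustering $c_\theta$ assigns to $x$ the smallest $i$ maximizing $f_{\theta,i}(x)$. Write $g_{ij}=f_{\theta,i}-f_{\theta,j}$. Let $F_{\theta,i,j}$ be the set of points at which the maximizers are exactly $i$ and $j$, and $\nabla_xg_{ij}\ne0$. For a distribution $\mathcal D$ with density $p$ and a covariance matrix $V$, define
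$$\operatorname{instab}(\theta,\mathcal D,V)=\frac2{\sqrt\pi}\sum_{i<j}\int_{F_{\theta,i,j}}\frac{p(y)\sqrt{\nabla_\theta g_{ij}^\top V\,\nabla_\theta g_{ij}}}{\|\nabla_xg_{ij}\|}\,dy, \tag{1}$$
where $dy$ is surface measure.

Theorem 1 of [14] concerns algorithms that return $c_{\hat\theta}$ with $\sqrt m(\hat\theta-\theta)\Rightarrow N(0,V)$. Under the regularity conditions given there, $\sqrt m\,\hat\eta_{m,q}$ converges in probability to (1) as $m\to\infty$ and then $q\to\infty$.

We measure the departure from this setting by the loss of accuracy alone. A *slack sequence* is a sequence $a_m\ge e$ such that, for large $m$, $a_m$ is nondecreasing and $r_m:=a_m/\sqrt m$ is nonincreasing with limit zero. Only large $m$ matter, so we also apply this term to sequences such as $\log m$. Given a target clustering $c$ for $\mathcal D$, we say that $\mathtt A$ *has slack $a$ at $\mathcal D$* if
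$$d_{\mathcal D}(\mathtt A(S),c)=O_P(a_m/\sqrt m),\qquad S\sim\mathcal D^m.$$
The results depend on $a$ through the series
$$\Sigma_1(a)=\sum_m\frac1{m\,a_m},\qquad \Sigma_2(a)=\sum_m\frac{\sqrt{\log a_m}}{m\,a_m}.$$

## 3 Sharp Conditions for a Lower Bound on Instability

No lower bound can hold at every distribution, since an algorithm that always outputs the same clustering is perfectly stable, and is correct wherever that clustering is the target. We therefore consider a family $\{\mathcal D_t\}$ with densities $p_t$, indexed by an open set $T\subseteq\mathbb R^N$. The target for $\mathcal D_t$ is $c_{\theta(t)}$, for a map $\theta(\cdot):T\to\Theta$.

**Conditions.**

1. ***Regular Family:*** *$p_t(x)$ is positive and jointly continuous. The map $t\mapsto\sqrt{p_t}\in L^2(\mathcal X)$ is continuously differentiable, with nonsingular Fisher information $J_t$. Each point of $T$ has a neighborhood on which $\chi^2(\mathcal D_{t'}\|\mathcal D_t)\le C_0\|t'-t\|^2$ for some $C_0$.*
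2. ***Smooth Target:*** *$f_\theta(x)$ is continuously differentiable in $(\theta,x)$, and $\theta(\cdot)$ is differentiable, with derivative $\dot\theta_t$.*

Neither condition involves the algorithm. Set
$$I(t)=\operatorname{instab}\big(\theta(t),\mathcal D_t,\ \dot\theta_tJ_t^{-1}\dot\theta_t^\top\big)\in[0,\infty].$$
This is the constant of [14] for an efficient estimator of $\theta(t)$.

**Theorem 1.** *Assume the Conditions. Let $\mathtt A$ be any algorithm and $a$ a slack sequence. The following hold for Lebesgue almost every $t$ at which $\mathtt A$ has slack $a$.*

*(a) If $\Sigma_1(a)=\infty$, then for each $\lambda<I(t)$ there are $c>0$ and an infinite set $M$ of sample sizes such that, for all $q$,*
$$\limsup_{m\in M}\ \Pr\big(\sqrt m\,\hat\eta_{m,q}\le\lambda\big)\le e^{-cq}.$$

*(b) If $\Sigma_2(a)=\infty$, then $\limsup_m\sqrt m\,\eta_m\ge I(t)$.*

The next theorem shows that neither divergence assumption can be weakened. It allows any notion of "almost every" given by a $\sigma$-finite measure, including Lebesgue measure on $T$.

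**Theorem 2.** *Let $\mu$ be a $\sigma$-finite measure on a family $\mathcal P$ of distributions, with a measurable target map $\theta(\cdot):\mathcal P\to\Theta$. Suppose there is an estimator $\hat\theta$ such that, for every $\mathcal D\in\mathcal P$,*
$$\hat\theta-\theta(\mathcal D)=O_P(m^{-1/2}),\qquad d_{\mathcal D}(c_\theta,c_{\theta(\mathcal D)})=O(\|\theta-\theta(\mathcal D)\|)\ \text{ as }\theta\to\theta(\mathcal D). \tag{2}$$
*Let $a$ be a slack sequence.*

*(a) If $\Sigma_1(a)<\infty$, there is an algorithm returning $c_{\tilde\theta}$ with the following properties. At every $\mathcal D\in\mathcal P$ we have $\tilde\theta-\theta(\mathcal D)=O_P(a_m/\sqrt m)$, so the algorithm has slack $a$. At $\mu$-almost every $\mathcal D$, and for every $q$,*
$$\Pr(\hat\eta_{m,q}=0)\to1 .$$

*(b) If $\Sigma_2(a)<\infty$, the algorithm can be chosen so that also $\sqrt m\,\eta_m\to0$ at $\mu$-almost every $\mathcal D$.*

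When both theorems apply and $I>0$, they have the following consequences.

- **The constant of [14] is optimal.** Theorem 1 covers every algorithm with slack $\log m$, or even $\log m\log\log m$. The constant in part (a) cannot be raised wherever the theorem of [14] applies to an efficient estimator.
- **Slightly more slack allows a complete breakdown.** With slack $\log^{1+\epsilon}m$, Theorem 2 makes any finite list of models tie at zero. If it is applied to only one model, that model beats every competitor with a positive constant (1). The limiting clusterings are unchanged.
- **The estimate and its mean have different thresholds.** Let $a_m=\log m\,(\log\log m)^\sigma$. The estimate can be made to vanish almost everywhere if and only if $\sigma>1$. The rescaled mean can be made to tend to zero almost everywhere if and only if $\sigma>3/2$. In between, an algorithm can look perfectly stable while $\limsup\sqrt m\,\eta_m\ge I(t)$.
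- **The subsequence in Theorem 1(a) is needed.** For any slack $a_m\to\infty$, rounding gives $\Pr(\hat\eta_{m,q}=0)\to1$ along some infinite set of sample sizes, at almost every distribution (Supplement C).

Rounding cannot reduce the total amount of instability. It moves the instability onto thin sets of distributions, which vary with $m$. The following proposition makes this precise and needs no rate of convergence.

**Proposition 1.** *Assume the Conditions, and suppose that $d_{\mathcal D_t}(\mathtt A(S),c_{\theta(t)})\to0$ in probability for almost every $t$. Then for every open $O\subseteq T$,*
$$\liminf_m\int_O\sqrt m\,\eta_m(t)\,dt\ \ge\ \int_OI(t)\,dt .$$

This also explains the series. To track its target, the algorithm must change its output whenever $t$ moves by about $a_m/\sqrt m$. Each change occupies a layer of width at least about $1/\sqrt m$, so these layers take up a fraction of about $1/a_m$ of the parameters. A set of positive measure can avoid them at all dyadic scales only if these fractions have a finite sum. For the mean, each layer is wider by a factor $\sqrt{\log a_m}$, because a rare jump of size $a_m/\sqrt m$ still contributes.

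## 4 Which Frameworks Are Covered?

We now show that the lower bound matches the constant of the algorithms studied in [14]. Centroid methods assume no parametric model, so we first extend Theorem 1 to infinite-dimensional sets of densities.

Let $\mathcal X$ be bounded, and let $p_0$ be a bounded, positive, continuous density. For $\xi\in C(\overline{\mathcal X})$, let $\mathcal D_\xi$ have density proportional to $p_0e^\xi$. Take linearly independent functions $1,h_1,h_2,\dots$ with dense span in $C(\overline{\mathcal X})$, for example the monomials. A *product prior* is the law of $\xi=\sum_l\tau_lh_l$, where the $\tau_l$ are independent, have densities, and satisfy $\sum_l|\tau_l|\|h_l\|_\infty<\infty$ almost surely. Centered Gaussian coefficients with rapidly decreasing variances give an example.

As in [14], the target is a zero of $\Psi_\xi(\theta)=\mathbb E_{\mathcal D_\xi}\psi(\theta,x)$, for an estimating function $\psi$.

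**Theorem 3.** *Let $f$ be continuously differentiable, let $\mathcal U\subseteq C(\overline{\mathcal X})$ be open, and let $\theta(\cdot):\mathcal U\to\Theta$ be continuous. Suppose that for each $\xi\in\mathcal U$, the map $\Psi_\xi$ vanishes at $\theta(\xi)$ and has a nonsingular derivative $\dot\Psi_\xi$ there. Suppose also that $\theta\mapsto\psi(\theta,\cdot)\in L^2(\mathcal D_0)$ is continuous at each $\theta(\xi)$. Put*
$$V_\xi=\dot\Psi_\xi^{-1}\operatorname{Cov}_{\mathcal D_\xi}\big(\psi(\theta(\xi),x)\big)\dot\Psi_\xi^{-\top}.$$
*Then for every algorithm, slack sequence $a$ and product prior, statements (a) and (b) of Theorem 1 hold at almost every $\xi\in\mathcal U$ at which the algorithm has slack $a$, with $\operatorname{instab}(\theta(\xi),\mathcal D_\xi,V_\xi)$ in place of $I(t)$.*

The matrix $V_\xi$ is the usual limiting covariance of the Z-estimator defined by $\psi$ [15, Ch. 5]. The lower bound is therefore that estimator's own constant.

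### 4.1 Bregman Divergence Clustering

Let $\Upsilon$ be strictly convex and $C^2$ on an open convex set containing $\overline{\mathcal X}$, and let $d_\Upsilon$ be its Bregman divergence. Let $\Theta$ consist of $k$-tuples of distinct centroids in that set. Take
$$f_{\theta,i}(x)=-d_\Upsilon(x,\theta_i),\qquad \psi_i(\theta,x)=(\theta_i-x)\mathbf 1(c_\theta(x)=i).$$

Each $g_{ij}$ is a nonconstant affine function of $x$. Moving $\theta$ by $\epsilon$ changes labels only in finitely many slabs of width $O(\epsilon)$. This gives the second half of (2) and the $L^2$ continuity of $\psi$. Hence Theorem 3 applies to every continuous branch of zeros of $\Psi_\xi$ with nonsingular derivative, whether or not they are global optima. By [14, Theorem 2], a consistent exact zero of the empirical version of $\Psi_\xi$ is asymptotically normal at rate $\sqrt m$. Any such estimator supplies the first half of (2).

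For a concrete case, take 2-means on $(0,1)$, with $p_0=1$ and sorted centroids in $[0,1]$. At $\xi=0$ the unique minimizer is $(1/4,3/4)$, and
$$\dot\Psi_0=\tfrac18\begin{pmatrix}3&-1\\-1&3\end{pmatrix}.$$
The boundary point has asymptotic variance $1/12$, so (1) equals $1/\sqrt{3\pi}$. By continuity and the implicit function theorem, the minimizer remains unique and nondegenerate, with a positive constant, on a neighborhood $\mathcal U$ of $0$. The empirical minimizer satisfies (2) by [11].

On $\mathcal U$ the excess $k$-means risk is comparable to the squared error of the centroids. Thus every algorithm with excess risk $O_P(\log^2m/m)$ obeys the lower bound almost everywhere in $\mathcal U$. For each $\epsilon>0$, some algorithm with excess risk $O_P(\log^{2+\epsilon}m/m)$ has $\sqrt m\,\eta_m\to0$ almost everywhere in $\mathcal U$.

### 4.2 Kernel Clustering

For kernel $k$-means with a bounded, finite-dimensional, $C^1$ feature map $\phi$, take $f_{\theta,i}=-\|\phi(x)-\theta_i\|^2$ and $\psi_i=(\theta_i-\phi(x))\mathbf 1(c_\theta(x)=i)$. Moving $\theta$ by $\epsilon$ changes each $g_{ij}$ by $O(\epsilon)$, uniformly in $x$. So Theorems 2 and 3 apply as in Subsection 4.1, provided that $\mathcal D_\xi(|g_{ij}|\le\epsilon)=O(\epsilon)$ at the target. Asymptotic normality is now given by [14, Theorem 3].

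### 4.3 Maximum Likelihood Clustering

In a correctly specified mixture model, $\theta(t)=t$ and the efficient covariance is $J_t^{-1}$. Hence $I(t)$ is the constant of maximum likelihood clustering, and Theorem 1 can be used directly.

For example, consider mixtures of $k$ unit-covariance Gaussians, each conditioned to lie in a fixed ball $\mathcal X$. Let the weights be positive, let the location vectors have strictly increasing first coordinates, and let $f$ be the vector of posterior probabilities. The densities are smooth, and are bounded above and below locally uniformly in $t$. The information is nonsingular, because nonzero polynomial multiples of distinct exponentials $e^{\langle v,x\rangle}$ are linearly independent. This gives the Conditions. The clusters are cut out by hyperplanes, so (2) holds for a consistent root of the likelihood equations.

## 5 Conclusions and Future Work

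In smooth settings, the constant of [14] is a lower bound for a much larger class of algorithms than those satisfying a central limit theorem. Accuracy alone prevents the stability estimate from collapsing, and two series describe exactly how much accuracy is required.

Our bound is one-sided. An algorithm with small slack may be less stable than (1), so it need not rank models in the same way as the exact algorithm. We also leave open the correct order of instability when (1) vanishes, and the thresholds when the target is not a differentiable function of the distribution.

# Supplement: Proofs

Let $w_m(t,x)$ be the probability that two independent runs of $\mathtt A$, on samples from $\mathcal D_t$, label $x$ differently. For $\gamma\ge0$ put
$$W_m^\gamma(t)=\sqrt m\int_{\mathcal X}\big(w_m(t,x)-\gamma\big)_+\,p_t(x)\,dx,$$
so that $W_m^0=\sqrt m\,\eta_m$. Let $\Phi$ be the standard normal distribution function, and define
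$$H_\gamma(\beta)=\big(2\beta(1-\beta)-\gamma\big)_+,\qquad \kappa_\gamma=\int_{\mathbb R}H_\gamma(\Phi(z))\,dz .$$
As $\gamma\downarrow0$, $\kappa_\gamma$ increases to $\mathbb E|Z-Z'|=2/\sqrt\pi$, where $Z,Z'$ are independent standard normals. Lebesgue measure is written $|\cdot|$.

The function $I$ is Borel. Indeed, inserting a continuous, compactly supported cutoff in each surface integral makes it continuous in $(\theta,p,V)$, by the implicit function theorem. So (1) is lower semicontinuous, with locally uniform convergence for $p$.

## A. A Local Lower Bound

Fix $t_0\in T$, and write $J=J_{t_0}$ and $\|v\|_J=\sqrt{v^\top Jv}$. In this section, $m$ may run along any subsequence.

We use uniform local asymptotic normality of regular models [3, Proposition 2.1.2]. If $t_m\to t_0$ and $\sqrt m(t_m'-t_m)\to v$, then under $\mathcal D_{t_m}^m$ the log-likelihood ratio $\Lambda_m$ of $\mathcal D_{t_m'}^m$ to $\mathcal D_{t_m}^m$ converges in law to $N(-\|v\|_J^2/2,\|v\|_J^2)$. Consequently
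$$\operatorname{TV}(\mathcal D^m_{t_m},\mathcal D^m_{t'_m})=\mathbb E(1-e^{\Lambda_m})_+\to2\Phi(\|v\|_J/2)-1. \tag{3}$$

**Lemma 1.** *Let $\beta_m(t)$ be the acceptance probability of a randomized test under $\mathcal D_t^m$. Let $\ell_m$ be segments that shrink to $t_0$ and are parallel to a unit vector $v$. Suppose that $\beta_m\to0$ at one endpoint and $\beta_m\to1$ at the other. Then*
$$\liminf\sqrt m\int_{\ell_m}H_\gamma(\beta_m)\ \ge\ \kappa_\gamma/\|v\|_J .$$

*Proof.* Fix $z>0$. The function $\beta_m$ is continuous. So for large $m$, some subsegment of $\ell_m$ has values $\Phi(-z)$ and $\Phi(z)$ at its ends, and values strictly between these inside. The sample laws at its ends are at total variation distance at least $2\Phi(z)-1$. By (3), no subsequential limit of $\sqrt m$ times its length is less than $2z/\|v\|_J$.

For $y>0$, each nonempty set $\{H_\gamma>y\}$ is an interval $(\Phi(-z),\Phi(z))$, and $2z$ is the length of $\{H_\gamma\circ\Phi>y\}$. Integrate over $y$ and apply Fatou's lemma. ∎

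The next lemma sums this bound over the cluster boundaries. It uses slicing, a standard method for phase transition energies such as those of [10].

Let $B$ be the open unit ball in $\mathbb R^N$. A *chord* is a nonempty intersection of $B$ with a line. We measure sets of chords parallel to $v$ by Lebesgue measure on $v^\perp$, which is counting measure when $N=1$.

**Lemma 2.** *Let $\rho_m\to0$ be positive, let $t_m(s)=t_0+\rho_ms$, and let $G_m\subseteq B$ be Borel sets. Assume the following.*

*(i) For some $\epsilon_m\to0$, the functions*
$$\zeta_m(t)=\Pr_{S\sim\mathcal D_t^m}\big(d_{\mathcal D_t}(\mathtt A(S),c_{\theta(t)})>\epsilon_m\rho_m\big)$$
*satisfy $\int_B\zeta_m(t_m(s))\,ds\to0$.*

*(ii) In each direction, the measure of the chords not contained in $G_m$ tends to zero.*

*Then for every $0<\gamma<1/2$ and $\lambda<\frac{\sqrt\pi}2\kappa_\gamma I(t_0)$, there is a compact $K\subset\mathcal X$ with*
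$$\liminf\frac{\sqrt m}{|B|}\int_{G_m}\int_K\big(w_m(t_m(s),x)-\gamma\big)_+\,p_{t_0}(x)\,dx\,ds>\lambda .$$

*Proof.* The boundaries $F_{\theta(t_0),i,j}$ are disjoint $C^1$ hypersurfaces. Each is locally a graph in a signed coordinate direction along which $g_{ij}$ has positive derivative. By inner regularity, the integral defining $I(t_0)$ is approximated from below by its restrictions to finite disjoint unions of compact pieces of such graphs. Fix such a union and a compact neighborhood $K\subset\mathcal X$ of it. Pass to a subsequence realizing the lower limit in the statement. We bound the contribution of a thin tube around each piece $Y\subset F_{\theta(t_0),i,j}$.

*Coordinates.* Let $\mathbf e$ be the graph direction of $Y$, and put
$$g(t,x)=f_{\theta(t),i}(x)-f_{\theta(t),j}(x),\qquad \alpha(y)=\partial_{\mathbf e}g(t_0,y)>0,\qquad b(y)=\nabla_tg(t_0,y).$$
Choose $R>\max_Y\|b\|/\alpha$. The tube consists of the points $x_m(y,u)=y+\rho_mu\mathbf e$ with $y\in Y$ and $|u|\le R$. For large $m$, the tubes are disjoint and lie in $K$. In these coordinates
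$$dx=\rho_m\,d\nu(y)\,du,\qquad d\nu=\alpha\,dy/\|\nabla_xg\|.$$

By differentiability, $g(t_m(s),x_m(y,u))/\rho_m\to\langle b,s\rangle+\alpha u$. Near $(t_0,y)$, only $i$ and $j$ can be maximizers. So for almost every $(y,u,s)$,
$$\mathbf 1\big(c_{\theta(t_m(s))}(x_m(y,u))=i\big)\to\mathbf 1\big(\langle b,s\rangle+\alpha u>0\big).$$

*Reduction to tests.* Let $\beta_m^{y,u}(t)$ be the probability under $\mathcal D_t^m$ that $\mathtt A$ gives label $i$ to $x_m(y,u)$. For $t$ near $t_0$, the density $p_t$ is at least some $p_*>0$ on $K$. For any clustering $c$, the set of $(y,u)$ such that $c$ and $c_{\theta(t)}$ differ at $x_m(y,u)$ therefore has $\nu\otimes du$ measure at most
$$\min\big\{2R\,\nu(Y),\ d_{\mathcal D_t}(c,c_{\theta(t)})/(p_*\rho_m)\big\}.$$
Together with (i), this shows that
$$\beta_m^{y,u}(t_m(s))\to\mathbf 1\big(\langle b,s\rangle+\alpha u>0\big) \tag{4}$$
in $L^1(d\nu\,du\,ds)$. Along a further subsequence, (4) holds almost everywhere, for all pieces $Y$ at once.

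*Slicing.* Fix $(y,u)$ such that $b\neq0$ and (4) holds for almost every $s$. Let $v$ be the unit vector in the direction of $J^{-1}b$. Let $P_u$ be the set of chords parallel to $v$ that meet the hyperplane $\langle b,s\rangle+\alpha u=0$. Almost every $\ell\in P_u$ contains a point at which the left side of (4) tends to $0$ and a point at which it tends to $1$. By Lemma 1,
$$\min\Big\{\sqrt m\,\rho_m\int_\ell H_\gamma\big(\beta_m^{y,u}(t_m(s))\big),\ \frac{\kappa_\gamma}{\|v\|_J}\Big\}\to\frac{\kappa_\gamma}{\|v\|_J}.$$
Integrate over the chords in $P_u$ that are contained in $G_m$. Bounded convergence and (ii) give
$$\liminf\sqrt m\,\rho_m\int_{G_m}H_\gamma\big(\beta_m^{y,u}(t_m(s))\big)\,ds\ \ge\ \frac{\kappa_\gamma|P_u|}{\|v\|_J}.$$

A chord of length $L$ belongs to $P_u$ for $u$ in a subinterval of $[-R,R]$ of length $L\langle b,v\rangle/\alpha$. Hence $\int|P_u|\,du=|B|\langle b,v\rangle/\alpha$. Also, $\langle b,v\rangle/\|v\|_J=\sqrt{b^\top J^{-1}b}$.

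Two runs disagree whenever exactly one of them assigns label $i$, so $(w_m-\gamma)_+\ge H_\gamma(\beta_m^{y,u})$ at $x_m(y,u)$. By Fatou's lemma in $(y,u)$ and the continuity of $p_{t_0}$, the tube contributes at least
$$\kappa_\gamma\int_Y\frac{p_{t_0}\sqrt{b^\top J^{-1}b}}{\|\nabla_xg\|}\,dy$$
to the lower limit in the statement. Since $b=\dot\theta_{t_0}^\top\nabla_\theta g_{ij}$, summing over the pieces proves the lemma. ∎

We will also use the following observation.

**Localization.** *If $\varphi_m\ge0$ and $\int_{\mathbb R^N}\varphi_m\to0$, then along a subsequence, $\int_B\varphi_m(t_0+\rho_ms)\,ds\to0$ for almost every $t_0$.*

This holds because the integral of that expression over $t_0$ is $|B|\int\varphi_m$.

## B. Proofs of Theorem 1 and Proposition 1

Call $t$ *accurate* if $\mathtt A$ has slack $a$ at $\mathcal D_t$. The accurate points form a Borel set. We first prove that, at almost every accurate $t$,
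$$\sup_{\gamma>0}\limsup_mW_m^\gamma(t)\ge I(t)\quad\text{in case (a)},\qquad \limsup_mW_m^0(t)\ge I(t)\quad\text{in case (b)}. \tag{5}$$

**Step 1: reduction to a compact set.** Fix $\lambda>0$, $0<\gamma<1/4$ and a large $m_0$. Let $E$ be a compact set of accurate points on which, for all $m\ge m_0$, we have $W_m^\gamma\le\lambda$ in case (a) and $W_m^0\le\lambda$ in case (b). Assume that the $\chi^2$ bound holds on a neighborhood of $E$. We will show that
$$\tfrac{\sqrt\pi}2\,\kappa_{2\gamma}I(t_0)\le\lambda\quad\text{for almost every }t_0\in E. \tag{6}$$

Up to a null set, countably many such sets $E$ cover the accurate points at which the relevant left side of (5) is less than $\lambda$. Letting $\gamma\downarrow0$ along a sequence, (6) gives $I\le\lambda$ at almost all of these points. Taking all rational $\lambda$ then yields (5).

**Step 2: change of measure.** For $t,t'$ near $E$, the $\chi^2$ divergence of $\mathcal D_{t'}^{2m}$ from $\mathcal D_t^{2m}$ is at most $Q-1$, where $Q=\exp(2C_0m\|t-t'\|^2)$. By Cauchy–Schwarz,
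$$w_m(t',x)\le w_m(t,x)+\sqrt{Q-1},\qquad w_m(t',x)^2\le Q\,w_m(t,x). \tag{7}$$
Choose $\delta>0$ with $e^{2C_0\delta^2}-1\le\gamma^2$. Note that $2C_0\delta^2\le1/2$.

**Step 3: choice of sample sizes.** Let $z_m=1$ in case (a) and $z_m=\sqrt{\log a_m}$ in case (b). In both cases, $\sum z_m/(ma_m)=\infty$. Put $\Delta_m=\delta z_m/\sqrt m$ and
$$\Gamma_m=\{t:\ \Delta_m/2<\operatorname{dist}(t,E)\le\Delta_m\},\qquad U_m=\{t:\ \delta/\sqrt m<\operatorname{dist}(t,E)\le\Delta_m\}.$$
In case (a), $U_m$ is empty.

For $m'\ge m\ge m_0$ we have $a_{m'}\le a_m\sqrt{m'/m}$. Since $z_m\ge1$,
$$z_{m'}^2\le z_m^2+\tfrac12\log(m'/m)\le z_m^2\sqrt{m'/m},\qquad\text{and so}\qquad\Delta_{m'}\le\Delta_m(m/m')^{1/4}.$$

Fix $t$. If $m_1\ge m_0$ is the first index with $t\in\Gamma_{m_1}$, then every index with $t\in\Gamma_m$ has $\Delta_m>\Delta_{m_1}/2$, and hence $m<16m_1$. If $m_1\ge m_0$ is the first index with $t\in U_{m_1}$, then every index with $t\in U_m$ has $\Delta_m>\Delta_{m_1}/z_{m_1}$, and hence $m<z_{m_1}^4m_1$. Therefore
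$$\sum_{m\ge m_0}\frac{\mathbf 1_{\Gamma_m}(t)}m\le1+\log16,\qquad \sum_{m\ge m_0}\frac{\mathbf 1_{U_m}(t)}{mz_m}\le\sup_{z\ge1}\frac{1+4\log z}{z}\le4 .$$

All these sets lie in one bounded set. Integrating over $t$ gives
$$\sum_m\frac1m\Big(|\Gamma_m|+\frac{|U_m|}{z_m}\Big)<\infty .$$
Compare this with the divergent series $\sum z_m/(ma_m)$. Along some subsequence we must have $|\Gamma_m|=o(z_m/a_m)$ and $|U_m|=o(z_m^2/a_m)$. Since $z_m^2/\sqrt{a_m}$ is bounded, along this subsequence
$$r_m|\Gamma_m|/\Delta_m\to0,\qquad\sqrt{a_m}\,|U_m|\to0. \tag{8}$$

**Step 4: the hypotheses of Lemma 2.** Choose $\rho_m$ with $\rho_m/r_m\to\infty$ so slowly that $\rho_m\to0$ and $\rho_m|\Gamma_m|/\Delta_m\to0$. Let $\epsilon_m=\sqrt{r_m/\rho_m}$. Then $\epsilon_m\rho_m/r_m\to\infty$, so $\zeta_m\to0$ pointwise on $E$. By (8) and bounded convergence, the functions
$$\varphi_m=\frac{\rho_m}{\Delta_m}\mathbf 1_{\Gamma_m}+\sqrt{a_m}\,\mathbf 1_{U_m}+\zeta_m\mathbf 1_E$$
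have integrals tending to zero.

By Localization, after passing to a further subsequence, almost every $t_0\in E$ satisfies $\int_B\varphi_m(t_m(s))\,ds\to0$. Fix such a $t_0$ that is also a Lebesgue density point of $E$. These two properties give hypothesis (i).

Let $G_m=\{s\in B:\operatorname{dist}(t_m(s),E)\le\Delta_m\}$, and fix a direction. A chord not contained in $G_m$ is of one of two kinds.

- Its image under $t_m$ misses $E$. The union of these chords has vanishing volume, since $t_0$ is a density point. Every chord has positive length, so their measure tends to zero too.
- Its image meets $E$. The 1-Lipschitz function $\operatorname{dist}(\cdot,E)$ then goes from $0$ to more than $\Delta_m$ along the image, which must have length at least $\Delta_m/2$ inside $\Gamma_m$. The integral of $\varphi_m\circ t_m$ over the chord is thus at least $1/2$. These chords have measure at most $2\int_B\varphi_m\circ t_m\to0$.

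This proves (ii).

**Step 5: an upper bound on $G_m$.** Let $K\subset\mathcal X$ be compact. For $s\in G_m$, put $t'=t_m(s)$ and
$$\widetilde W_m(s)=\sqrt m\int_K\big(w_m(t',x)-2\gamma\big)_+p_{t_0}(x)\,dx .$$
Let $t$ be a point of $E$ nearest to $t'$. Since $\|t-t_0\|\le2\rho_m$, we have $p_{t_0}\le(1+o(1))p_t$ on $K$, uniformly in $s$.

If $\|t-t'\|\le\delta/\sqrt m$, the first inequality in (7) gives
$$\widetilde W_m(s)\le(1+o(1))W_m^\gamma(t)\le(1+o(1))\lambda .$$
Otherwise $t'\in U_m$, we are in case (b), and $Q\le e^{z_m^2/2}=\sqrt{a_m}$. Using $(w-2\gamma)_+\le w^2/\gamma$ and the second inequality in (7),
$$\widetilde W_m(s)\le(1+o(1))\frac{\sqrt{a_m}}\gamma W_m^0(t)\le(1+o(1))\frac\lambda\gamma\,\varphi_m(t').$$
Hence $\limsup|B|^{-1}\int_{G_m}\widetilde W_m\le\lambda$ for every $K$. Lemma 2, applied with $2\gamma$, gives (6). This proves (5), and with it part (b).

**Step 6: the estimator.** Suppose that the first inequality in (5) holds at $t$, and let $0\le\lambda<\lambda'<I(t)$. There are $\gamma>0$ and an infinite set $M$ with $W_m^\gamma(t)\ge\lambda'$ for $m\in M$. For these $m$, let
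$$X_m=\{x:w_m(t,x)>\gamma\},\qquad \mu_m=\int_{X_m}w_m(t,x)p_t(x)\,dx .$$
Then $\mu_m\ge\lambda'/\sqrt m$ and $\mathcal D_t(X_m)\le\mu_m/\gamma$.

Let $Y_l$ be the $\mathcal D_t$-mass of the part of $X_m$ on which the $l$-th pair of clusterings disagrees. The $Y_l$ are independent, have mean $\mu_m$, and lie in $[0,\mu_m/\gamma]$. Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^2\lambda'>\lambda$. By Hoeffding's inequality, their average $\bar Y$ exceeds $(1-\epsilon)\mu_m$ with probability at least $1-e^{-2\epsilon^2\gamma^2q}$.

Given the clusterings, $\hat\eta_{m,q}$ is an average of $m$ i.i.d. variables in $[0,1]$, with some mean $\bar\mu\ge\bar Y$. On the event above, Chebyshev's inequality bounds the conditional probability that $\hat\eta_{m,q}\le(1-\epsilon)\bar\mu$ by $1/(\epsilon^2m\bar\mu)=O(m^{-1/2})$. This proves part (a), with $c=2\epsilon^2\gamma^2$. ∎

**Proof of Proposition 1.** By monotone convergence, we may assume that $O$ is bounded. Pass to a subsequence realizing the lower limit. Consistency and bounded convergence let us choose $\rho_m=\epsilon_m\to0$ so slowly that $\int_O\zeta_m\to0$. By Localization, along a further subsequence, (i) holds at almost every $t_0\in O$.

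Apply Lemma 2 with $G_m=B$, use $p_{t_0}\le(1+o(1))p_{t_m(s)}$ on $K$, and let $\gamma\downarrow0$. This gives
$$\liminf\frac1{|B|}\int_B(\mathbf 1_OW_m^0)(t_0+\rho_ms)\,ds\ge I(t_0).$$
The integral over $t_0\in O$ of the average on the left is at most $\int_OW_m^0$. Fatou's lemma completes the proof. ∎

## C. Proof of Theorem 2

The construction combines rounding to a shifted grid, as in [8], with a Borel–Cantelli argument that discards a null set, in the spirit of Cover [5].

We use the maximum norm for parameters, and set $c_\theta\equiv1$ for $\theta\notin\Theta$. Since distances between clusterings are at most one, (2) gives
$$d_{\mathcal D}(c_\theta,c_{\theta(\mathcal D)})\le C_{\mathcal D}\|\theta-\theta(\mathcal D)\|\quad\text{for all }\theta.$$

**The grid.** Given $m$, define $j$ by $4^{j-1}<m\le4^j$. Put $\bar a_j=a_{4^j}$ and $\omega_j=\bar a_j2^{-j}$. For large $m$, monotonicity gives $\omega_j\le r_m$ and $\bar a_j/2\le a_m\le\bar a_j$. Thus $\sum1/\bar a_j<\infty$ in case (a), and $\sum\sqrt{\log\bar a_j}/\bar a_j<\infty$ in case (b). Choose $L_j\to\infty$ with $\sum L_j/\bar a_j<\infty$. In case (b), choose it so that also $L_j/\sqrt{\log\bar a_j}\to\infty$.

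For an offset $u$, let $R_j$ round to a nearest point of the cubic grid of mesh $\omega_j$ through $u$, coordinate by coordinate. Call $\theta$ *$j$-safe* if $R_j$ is constant on the closed ball of radius $L_j2^{-j}$ around $\theta$.

If $u$ is uniform in the unit cube, a fixed $\theta$ fails to be $j$-safe with probability $O(L_j2^{-j}/\omega_j)=O(L_j/\bar a_j)$. By Borel–Cantelli and Fubini, there is an offset $u$ such that, for $\mu$-almost every $\mathcal D$, the point $\theta(\mathcal D)$ is $j$-safe for all large $j$. Fix this $u$ as part of the algorithm, and call these distributions *good*. Below, $\theta=\theta(\mathcal D)$.

**Part (a).** Return $\tilde\theta=R_j(\hat\theta)$. At every $\mathcal D$,
$$\|\tilde\theta-\theta\|\le\omega_j/2+O_P(m^{-1/2})=O_P(r_m).$$
Since $\sqrt m\,L_j2^{-j}\to\infty$, at a good $\mathcal D$ we have $\tilde\theta=R_j(\theta)$ with probability tending to one. When this happens in all $2q$ runs, $\hat\eta_{m,q}=0$.

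**Part (b).** Here we need tail bounds, which we obtain from medians. Let $\hat\theta^{[b]}$ be the coordinatewise median of $\hat\theta$ over $b$ disjoint blocks of size $\lfloor m/b\rfloor$, where $b=O(\log m)$. By tightness there is $M_{\mathcal D}$ such that, for large $m$, each block has error above $M_{\mathcal D}\sqrt{b/m}$ with probability at most $1/(4e^2)$. The median has such an error only if at least half of the blocks do. Hence
$$\Pr\big(\|\hat\theta^{[b]}-\theta\|>M_{\mathcal D}\sqrt{b/m}\big)\le2^b(4e^2)^{-b/2}=e^{-b}. \tag{9}$$

Let $\theta'=\hat\theta^{[\lceil2\log a_m\rceil]}$ and $\theta''=\hat\theta^{[\lceil\log m\rceil]}$. Return $\tilde\theta=R_j(\theta')$ if $\|\theta'-\theta''\|\le r_m$, and $\tilde\theta=\theta''$ otherwise.

The sequence $1/\bar a_j$ is summable and eventually nonincreasing, so $\bar a_j/j\to\infty$. In particular, $\sqrt{(\log m)/m}=o(r_m)$. By (9), for large $m$ we have $\|\theta''-\theta\|\le r_m/2$ outside an event of probability $1/m$. In that case $\|\tilde\theta-\theta\|\le2r_m$. This proves the accuracy claim at every $\mathcal D$.

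Now let $\mathcal D$ be good and $m$ large. Outside a further event of probability $a_m^{-2}$, (9) gives
$$\|\theta'-\theta\|\le M_{\mathcal D}\sqrt{(3\log a_m)/m}\le L_j2^{-j}\le r_m/2,$$
and then $\tilde\theta=R_j(\theta)$. So $\Pr(\hat\eta_{m,q}=0)\to1$. Applying these bounds to both runs,
$$\sqrt m\,\eta_m\le\sqrt m\Big(\frac2m+\frac2{a_m^2}\cdot4C_{\mathcal D}r_m\Big)=\frac2{\sqrt m}+\frac{8C_{\mathcal D}}{a_m}\to0 .\qquad∎$$

**The remark on subsequences.** Suppose only that $a_m\to\infty$, and take $L_j=\sqrt{\bar a_j}$. The probability over $u$ that a fixed $\theta$ is not $j$-safe tends to zero. By Fatou's lemma and Fubini, some offset makes $\theta(\mathcal D)$ $j$-safe for infinitely many $j$, at almost every $\mathcal D$. The argument of part (a) applies along the corresponding sample sizes.

## D. Proof of Theorem 3

Fix $N$ and condition on the coefficients $\tau_l$ with $l>N$. The values of $(\tau_1,\dots,\tau_N)$ for which $\xi\in\mathcal U$ form an open set $T$. The corresponding distributions form an exponential family with the bounded statistic $h=(h_1,\dots,h_N)$. This family satisfies Condition 1. Its information $J=\operatorname{Cov}(h)$ is nonsingular by linear independence.

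To check Condition 2, fix $\xi$ in this family and write $\theta_t=\theta(\xi+\langle t,h\rangle)$ for small $t$. Then $\theta_t\to\theta_0$ as $t\to0$. By the $L^2$ continuity of $\psi$,
$$0=\mathbb E_{\mathcal D_\xi}\big[\psi(\theta_t,x)e^{\langle t,h(x)\rangle}\big]=\Psi_\xi(\theta_t)+\operatorname{Cov}(\psi,h)\,t+o(\|t\|),$$
where the covariance is taken at $\theta_0$ and we used $\Psi_\xi(\theta_0)=0$. Since $\dot\Psi_\xi$ is nonsingular, this first gives $\|\theta_t-\theta_0\|=O(\|t\|)$, and then
$$\theta_t-\theta_0=-\dot\Psi_\xi^{-1}\operatorname{Cov}(\psi,h)\,t+o(\|t\|).$$

So the target is differentiable, and its efficient covariance in this family is
$$V_{\xi,N}=\dot\Psi_\xi^{-1}\operatorname{Cov}(\Pi_N\psi)\,\dot\Psi_\xi^{-\top}.$$
Here $\Pi_N$ is the orthogonal projection in $L^2(\mathcal D_\xi)$ onto the span of $1,h_1,\dots,h_N$.

The vector $(\tau_1,\dots,\tau_N)$ has a density and is independent of the remaining coefficients. By Fubini, (5) holds at almost every accurate $\xi\in\mathcal U$, with right side $\operatorname{instab}(\theta(\xi),\mathcal D_\xi,V_{\xi,N})$, for all $N$ simultaneously.

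The span of $1,h_1,h_2,\dots$ is dense in $L^2(\mathcal D_\xi)$, so $V_{\xi,N}$ increases to $V_\xi$ in the positive semidefinite order. By monotone convergence in (1), the inequalities (5) hold with $V_\xi$. This is statement (b). Statement (a) follows by Step 6 of Supplement B, which involves only a single distribution. ∎
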